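\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}

\title{Mirror Descent with Many Constraints:\\ the Number of Passes in an Arbitrary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many passes over $m$ non-smooth convex constraints a deterministic first-order method needs in an arbitrary proximal setup. For large $m$, up to a logarithmic factor in the accuracy, the dimension-free answer is the number of randomly signed increments of a martingale in the domain that it takes for their average to become small. On the simplex and the spectrahedron, a modified Mirror Descent (MD) reduces the number of constraint evaluations from $m\e^{-2}$ to $m\e^{-1}+\e^{-2}$, up to logarithms. On the unit ball of any Banach space with a bounded prox-function, $\e^{-a}$ passes suffice for some $a<2$, but no such $a$ serves all these spaces. Over all proximal setups, evaluating every constraint at every step of MD is optimal.
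\end{abstract}

\section{Introduction}

Convex problems with a large number $m$ of non-smooth constraints arise in structural design \cite{Shpirko} and robust learning \cite{Hausler}. A standard tool for them is the switching scheme \cite{Polyak}, \cite{NY}. Its adaptive Mirror Descent (MD) version \cite{Bay} works in any norm and takes $O(M^2\Theta^2/\e^2)$ steps, where $M$ bounds the subgradients and $\Theta^2$ bounds the prox-function. However, each step has to look for a violated constraint, which may take a pass over all $m$ of them. Stopping at the first violation \cite{Stonyakin} does not change the worst case.

In the Euclidean norm, randomization reduces the number of evaluations to $m\e^{-2/3}+\e^{-2}$, up to logarithms \cite{Ball}, \cite{Asi}, \cite{Hausler}. Another sampling method is studied in \cite{Gladin}. The closest published result on deterministic methods that we know is the tight bound of order $m/\e$ for Euclidean finite sums with proximal oracles \cite{WS}.

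In this paper, the number of passes needed by a deterministic method is found for an arbitrary proximal setup. It is governed by cancellation in sums of martingale increments, and is not a function of $M\Theta/\e$. Up to logarithms, $\e^{-1}$ passes suffice in all the classical setups. There are also unit balls with a bounded prox-function on which almost $\e^{-2}$ passes are necessary. In terms of $m$, $M$, $\Theta$ and $\e$ alone, the method of \cite{Bay} is optimal up to an absolute constant. Only oracle calls are counted here, and we do not claim that the auxiliary problems of the new method are cheap.

The method combines the stepsizes of \cite{Bay} with dual averaging \cite{DA} and a correction which makes the iterates resemble a martingale. Building a potential as a supremum over martingales is Burkholder's idea \cite{Burk}. Related potentials are used in online learning \cite{RSS}, \cite{ZigZag}, where the link between martingales and MD is also known \cite{SST}. The lower bound borrows the division into rounds from \cite{WS} and the tilted maximum from \cite{NY}. The hard norms follow the iterated constructions of \cite{Bourgain}, \cite{Qiu}.

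Section II gives the problem and the martingale quantities. Section III introduces the corrected MD, and Section IV specifies which constraints it checks. Section V adds the objective and the dual solution. Section VI contains the lower bound and the main characterization, which Section VII applies to particular setups.

\section{Preliminaries and Problem Statement}

A \emph{setup} consists of a finite-dimensional space $E$ with a norm $\|\cdot\|$, a convex compact set $\X\subset E$ of diameter $D>0$, and a continuous prox-function $d:\X\to[0,\Theta^2]$. The function $d$ is 1-strongly convex, i.e. for $x,y\in\X$ and $b\in[0,1]$
$$d(bx+(1-b)y)\le b\,d(x)+(1-b)d(y)-\tfrac{b(1-b)}{2}\|x-y\|^2 .$$
Denote $[m]=\{1,\dots,m\}$. We consider the problem
\begin{equation}\label{obj}
f(x)\to\min_{x\in\X},
\end{equation}
\begin{equation}\label{con}
\mathrm{s.t.}\quad g_j(x)\le0,\quad j\in[m],
\end{equation}
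with convex $f$ and $g_j$. An oracle call returns the value and a subgradient of \emph{one} of these functions at one point of $\X$. The subgradients have dual norm at most $M$.

Except in Section V, we deal with the system (\ref{con}) alone. An \emph{$\e$-solution} is a point of $\X$ with $\max_jg_j\le\e$. A \emph{certificate} of inconsistency is a vector $\mu\ge0$ with $\sum_j\mu_jg_j>0$ on $\X$.

Martingales are defined on finite probability spaces and take values in $\X$. For a martingale $Z_1,\dots,Z_{2T}$ put $\Delta_l=Z_{2l}-Z_{2l-1}$. Let $\sigma_l$ be independent uniform signs, independent of $Z$. Define
$$\alpha_T=\sup_Z\EE\Big\|\sum_{l=1}^T\sigma_l\Delta_l\Big\|,\qquad
\beta_T=\sup_Z\EE\Big\|\sum_{l=1}^T\Delta_l\Big\|.$$
Here $\beta_T$ is a finite-length version of the constant of unconditionality of martingale differences (UMD) \cite{Bourgain}, and $\alpha_T$ is a version of its randomized analogue \cite{Garling}. For $\delta>0$ put
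\begin{gather*}
T_\alpha(\delta)=\min\{T\ge1:\alpha_T\le\delta T\},\\
T_\beta(\delta)=\min\{T\ge1:\beta_T\le\delta T\},\qquad
N=\lceil2\Theta^2/\delta^2\rceil .
\end{gather*}

In a small dimension, cutting plane methods beat any estimate of the MD type. To speak of dimension-free complexity, we use the \emph{$k$th power} of a setup. It is the set $\X^k$ with the norm $\frac1k\sum_i\|x_i\|$ and the prox-function $\frac1k\sum_id(x_i)$.

\begin{lemma}\label{basic}
The sequences $\alpha_T$, $\beta_T$ are nondecreasing and lie between $D/2$ and $\Theta\sqrt{2T}$, so $T_\alpha(\delta),T_\beta(\delta)\le N$. Also $\alpha_T\le2\beta_T$. Every power is a setup with the same $\Theta$, $\alpha_T$, $\beta_T$.
\end{lemma}
\begin{IEEEproof}
A martingale can be prolonged by repeating its last term. One step from the midpoint of a diameter to its ends gives $D/2$. By strong convexity each step raises $\EE d(Z_t)$ by at least $\frac12\EE\|Z_{t+1}-Z_t\|^2$, hence
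\begin{equation}\label{cotype}
\sum\nolimits_l\EE\|\Delta_l\|^2\le2\Theta^2 .
\end{equation}
This gives the upper bound. Splitting the sum according to the signs gives $\alpha_T\le2\beta_T$, since a subsequence of a martingale is a martingale.

In a power, strong convexity follows from the Cauchy--Schwarz inequality. Each block of a martingale in $\X^k$ is a martingale in $\X$, and $\X$ embeds isometrically as the diagonal.
\end{IEEEproof}

\section{Mirror Descent with a Martingale Correction}

We first show that the productive points of the switching scheme can be made to pass any Lipschitz test which martingales pass on average. Let $F:\X^K\to[0,\infty)$ be $\kappa$-Lipschitz in each argument. Suppose that $\gamma>0$ satisfies
\begin{equation}\label{test}
\sup_Z\EE F(Z_1,\dots,Z_K)\le\gamma,\qquad K\kappa^2\Theta^2\le2\gamma^2 .
\end{equation}
Given points $x^1,\dots,x^t$ with $t<K$, define
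$$U_t(x)=\sup\EE F(x^1,\dots,x^t,Z_{t+1},\dots,Z_K),$$
where the supremum is over martingales with mean $x$. Put $U_K\equiv F(x^1,\dots,x^K)$.

Choosing one of two martingales by a coin toss shows that $U_t$ is concave. A martingale with mean $x$ can be preceded by the constant term $x$. Therefore
\begin{equation}\label{bell}
0\le U_{t+1}(x)\le U_t(x)+\kappa\|x-x^{t+1}\|,\qquad 0\le U_0\le\gamma .
\end{equation}
We replace each $U_t$ by its upper semicontinuous envelope, which preserves concavity and (\ref{bell}). These functions do not depend on the oracle except through $x^1,\dots,x^t$.

Algorithm \ref{MD} also takes a rule which, given $x^1,\dots,x^t$, names a list $J_{t+1}\subset[m]$ of constraints to be checked.

\begin{algorithm}[H]
\caption{Corrected Mirror Descent}\label{MD}
\begin{algorithmic}[1]
\Procedure{CorrectedMD}{$\delta,F,\gamma$, rule}
\State $L(\cdot)\gets0$, $\mu\gets0$, $t\gets0$, $\theta\gets\Theta^2/\gamma$
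\While{$t<K$}
\State $x\gets\arg\min_{\X}\{d+L-\theta U_t\}$
\State call the oracle at $x$ for all $j\in J_{t+1}$
\If{$g_j(x)\le M\delta$ for all $j\in J_{t+1}$}
\State $t\gets t+1$, $x^t\gets x$ \Comment{productive step}
\Else
\State take the first $j\in J_{t+1}$ with $g_j(x)>M\delta$
\State $h\gets M\delta/\|\nabla g_j(x)\|_*^2$, $\mu_j\gets\mu_j+h$
\State $L\gets L+h\big(g_j(x)+\langle\nabla g_j(x),\cdot-x\rangle\big)$
\State \textbf{if} $\min_{\X}L>0$ \textbf{then return} $\mu$
\EndIf
\EndWhile
\State\Return $\bar x=\frac1K\sum_{t=1}^Kx^t$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Since $L\le\sum_j\mu_jg_j$, a returned $\mu$ is a certificate. If a violated constraint has $\nabla g_j(x)=0$, we return the $j$th unit vector, which is also a certificate. Denote by $M_i$ the dual norm of the subgradient used at the $i$th non-productive step.

\begin{theorem}\label{th1}
As long as no certificate has been found,
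\begin{equation}\label{inv}
\inf_{\X}U_t\le3\gamma,\qquad\sum_i\frac1{M_i^2}\le\frac{6\Theta^2}{M^2\delta^2}.
\end{equation}
In particular, there are at most $3N+1$ non-productive steps.
\end{theorem}
\begin{IEEEproof}
The function $\Phi=d+L-\theta U_t$ is lower semicontinuous and 1-strongly convex. If $W$ is its minimum and $x$ its minimizer, then
$$\Phi(y)\ge W+\tfrac12\|y-x\|^2\qquad\forall y\in\X .$$
A non-productive step adds to $\Phi(y)$ at least $hM\delta-hM_i\|y-x\|$. So it raises $W$ by at least
$$hM\delta-\frac{h^2M_i^2}2=\frac{M^2\delta^2}{2M_i^2}.$$
By (\ref{bell}), a productive step lowers $\Phi(y)$ by at most $\theta\kappa\|y-x\|$, and hence lowers $W$ by at most $\theta^2\kappa^2/2$. By (\ref{test}), these losses total at most $\Theta^2$. Initially $W\ge-\theta\gamma=-\Theta^2$.

If no certificate has been found, there is $y\in\X$ with $L(y)\le0$. Then
$$\Theta^2-\theta U_t(y)\ge W\ge-2\Theta^2+\sum_i\frac{M^2\delta^2}{2M_i^2},$$
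which gives (\ref{inv}). The last claim follows from $M_i\le M$.
\end{IEEEproof}

As in \cite{Bay}, the non-productive steps are controlled by the harmonic mean of the squared subgradient norms.

\section{Passes over the Constraints}

We divide the productive steps into $T$ passes of length $s=\lceil N/T\rceil$, so that $K=sT\ge N$. Write $x^{l,i}$ for the $i$th point of pass $l$, and $\bar x^l$ for the mean of this pass. A \emph{pattern} $u\in[s]^T$ selects one point from each pass. We use two variants:
\begin{itemize}
\item \emph{cyclic}: $T=T_\beta(\delta)$, and $\Pa$ consists of the $s$ constant patterns;
\item \emph{complete}: $T=T_\alpha(\delta)$ and $\Pa=[s]^T$.
\end{itemize}
In both variants, each coordinate of a uniformly random $u\in\Pa$ is uniform on $[s]$. Define the drift of a pattern and the test by
\begin{gather*}
V_{u,l}=\sum_{l'\le l}\big(x^{l',u_{l'}}-\bar x^{l'}\big),\\
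F=\frac1{|\Pa|}\sum_{u\in\Pa}\max_{l\le T}\|V_{u,l}\| .
\end{gather*}

\begin{lemma}\label{lemtest}
Conditions (\ref{test}) hold with $\kappa=2/s$ and $\gamma=6\delta T$. Moreover, $D\le\gamma$.
\end{lemma}
\begin{IEEEproof}
Moving $x^{l,i}$ by $v$ moves each drift of $u$ by at most $\|v\|$ if $u_l=i$, and by at most $\|v\|/s$ otherwise. This gives $\kappa$. Since $sT\ge2\Theta^2/\delta^2$, we have $K\kappa^2\Theta^2\le2\delta^2T^2$. Lemma \ref{basic} gives $D\le2\delta T$.

Let $Z$ be a martingale indexed like the points $x^{l,i}$, and let $u,u'$ be independent and uniform on $\Pa$. By Jensen's inequality $\EE F(Z)\le\EE\max_l\|S_l\|$, where $S_l$ are the partial sums of
$$Z_{l,u_l}-Z_{l,u_l'}=\sigma_l\,(Z_{l,b_l}-Z_{l,a_l}).$$
Here $a_l=\min\{u_l,u_l'\}$, $b_l=\max\{u_l,u'_l\}$ and $\sigma_l=\pm1$. Condition on all $a_l,b_l$. Then $Z_{1,a_1},Z_{1,b_1},Z_{2,a_2},\dots$ is a martingale of length $2T$.

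In the complete variant the $\sigma_l$ can be taken independent and uniform. L\'evy's inequality, applied for fixed $Z$, gives $\EE\max_l\|S_l\|\le2\alpha_T\le\gamma$.

In the cyclic variant all $\sigma_l$ are equal. Let $\tau$ be a stopping time measured in passes. Condition on the history up to $\tau$, and stop the martingale when $\|S_l-S_\tau\|$ first exceeds $2\beta_T$. The expected norm of the stopped difference is at most $\beta_T$, so such an exit has conditional probability at most $1/2$. Starting from $\tau=0$ and restarting at each exit, we see that the number $\nu$ of exits satisfies $\EE\nu\le1$. Hence
$$\EE\max_l\|S_l\|\le(2\beta_T+D)\,\EE\nu+2\beta_T\le6\beta_T\le\gamma .$$
\end{IEEEproof}

The test controls only the average pattern, while every constraint has to be satisfied. So a constraint whose pattern drifts too far is moved to two other patterns.

Let $\bar m$ be the least multiple of $|\Pa|$ that is at least $2m$. Create $\bar m$ \emph{slots}, equally many for each pattern. A slot with pattern $u$ becomes \emph{spoiled} after the first pass $l$ with $\|V_{u,l}\|>12\gamma$. The rule is as follows.
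\begin{enumerate}
\item Initially each constraint holds its own slot, with weight $1$.
\item After each pass, a held spoiled slot of weight $w$ is replaced by two unspoiled, never used slots of weight $w/2$.
\item A constraint which holds at least $s$ slots before a pass gives them up and becomes \emph{permanent}.
\item The list for step $i$ of pass $l$ consists of the permanent constraints and the holders of slots with $u_l=i$.
\end{enumerate}

\begin{theorem}\label{th2}
Suppose that
\begin{equation}\label{delta}
151\,M\delta\log_2(2N)\le\e .
\end{equation}
Then Algorithm \ref{MD} with this rule returns a certificate or an $\e$-solution. The number of oracle calls is at most
\begin{equation}\label{cyc}
30\,m\,T_\beta(\delta)+10N
\end{equation}
in the cyclic variant. In the complete variant it is at most $30\,m\,T_\alpha(\delta)$, provided that $m\ge e^N$.
\end{theorem}
\begin{IEEEproof}
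First, the slots do not run out. After pass $l$, the function $U_t$ is everywhere at least the average over $\Pa$ of $\max_{l'\le l}\|V_{u,l'}\|$. By (\ref{inv}) and Markov's inequality, at most $\bar m/4$ slots are spoiled. Each of them removes at most two slots from the reserve, and $m+\bar m/2\le\bar m$.

There are at most $\bar m/s$ permanent constraints, so every list has length at most $2\bar m/s$. By Theorem \ref{th1} there are at most $K+3N+1\le5sT$ steps. Thus the number of calls is at most
$$10\,\bar mT\le10\,T(2m+|\Pa|).$$
In the cyclic variant $T|\Pa|\le N+T$. In the complete variant $|\Pa|\le(1+N/T)^T\le e^N$. Both bounds follow.

Suppose that $\bar x$ is returned, and fix $j$. If $j$ is permanent in pass $l$, put $y^l=\bar x^l$. Otherwise put $y^l=\sum w\,x^{l,u_l}$, summing over the slots held by $j$ in this pass. Their weights add up to $1$, so $g_j(y^l)\le M\delta$ in both cases.

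Consider a slot which serves $j$ in passes $l_1+1,\dots,l_2$. It contributes $w(V_{u,l_2}-V_{u,l_1})$ to $\sum_l(y^l-\bar x^l)$. It is unspoiled after passes $l_1$ and $l_2-1$, so this contribution has norm at most $w(24\gamma+D)\le25w\gamma$.

The slots which ever serve $j$ form a binary tree. Its leaves are the fewer than $s$ slots held in the last non-permanent pass. The total weight of its nodes is
$$\sum_{\text{leaves}}w\Big(1+\log_2\frac1w\Big)\le\log_2(2s)\le\log_2(2N).$$
If $s=1$, the tree is empty and the bound is trivial. Hence $\bar y=\frac1T\sum_ly^l$ satisfies $\|\bar y-\bar x\|\le150\,\delta\log_2(2N)$. Since $g_j(\bar y)\le M\delta$, condition (\ref{delta}) gives $g_j(\bar x)\le\e$.
\end{IEEEproof}

For $\e\le M\Theta$, condition (\ref{delta}) holds with
\begin{equation}\label{choice}
\delta=\frac{c\,\e}{M\ln(2M\Theta/\e)},
\end{equation}
where $c>0$ is an absolute constant. Below $\delta$ is given by (\ref{choice}), and $\widetilde O$ hides powers of $\ln(2M\Theta/\e)$.

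\section{Dual Problem Solution}

Return to the problem (\ref{obj}), (\ref{con}), and assume only that it is feasible. Its dual function is
$$\varphi(\lambda)=\min_{x\in\X}\Big\{f(x)+\sum_{j=1}^m\lambda_jg_j(x)\Big\},\qquad\lambda\ge0 .$$

\begin{theorem}\label{th3}
Let $\e\le MD$. One value of $f$ and $1+\lceil\log_2(2MD/\e)\rceil$ runs of the method of Theorem \ref{th2} with $m+1$ constraints yield $\bar x\in\X$ and $\bar\lambda\ge0$ such that
$$f(\bar x)-\varphi(\bar\lambda)\le2\e,\qquad\max_jg_j(\bar x)\le\e .$$
\end{theorem}
\begin{IEEEproof}
A run at level $\ell$ adds the constraint $f-\ell\le0$. We maintain levels $\ell_-<\ell_+$, a vector $\bar\lambda$ with $\varphi(\bar\lambda)\ge\ell_-$, and an $\e$-solution $\bar x$ at level $\ell_+$. Start from $\ell_\pm=f(x^0)\pm MD$ for any $x^0\in\X$, and from $\bar\lambda=0$. The system at level $\ell_+$ is consistent, so the first run supplies $\bar x$.

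Now run at the midpoint $\ell$. If a point is returned, update $\ell_+$ and $\bar x$. Otherwise $\mu_0(f-\ell)+\sum_j\mu_jg_j>0$ on $\X$. Feasibility forces $\mu_0>0$, so we can put $\bar\lambda_j=\mu_j/\mu_0$ and $\ell_-=\ell$. After the stated number of runs $\ell_+-\ell_-\le\e$.
\end{IEEEproof}

\section{Lower Bound}

For a random vector $\xi$ write $|\xi|=\EE\|\xi\|$. The next lemma turns a large value of $\alpha_T$ into a martingale whose distinct convex combinations are far apart.

\begin{lemma}\label{ell1}
If $\alpha_T>4aT$, there is a martingale $X_1,\dots,X_{T+1}$ such that
\begin{equation}\label{sep}
\Big|\sum\nolimits_tc_tX_t\Big|\ge a\|c\|_1\qquad\forall c\in\mathbb R^{T+1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $Z$ with $|\sum_l\sigma_l\Delta_l|\ge4aT$. For $l\in[T]$ put $Y_l=Z_{2l}$ if $\sigma_l=1$, and $Y_l=Z_{2l-1}$ otherwise. Put $Y_l=Z_1$ for $l\le0$ and $Y_l=Z_{2T}$ for $l>T$. Let $\tau$ be independent and uniform on $\{-T,\dots,T-1\}$, and let $X_t=Y_{t+\tau}$. This is a martingale if $\sigma$ and $\tau$ are revealed at the start.

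Extending $c$ by zeros, we have
$$\sum\nolimits_tc_tX_t=\xi+\tfrac12\sum\nolimits_lc_{l-\tau}\sigma_l\Delta_l,$$
where $\xi$ does not depend on $\sigma$. By the symmetry of $\sigma$, deleting $\xi$ does not increase the expected norm, and the coefficients may then be replaced by their absolute values. For every $l\in[T]$, the mean absolute value of $c_{l-\tau}$ is $\|c\|_1/(2T)$. Jensen's inequality in $\tau$ gives (\ref{sep}).
\end{IEEEproof}

\begin{theorem}\label{th4}
Let $m\ge2$ and $\alpha_T>20T\e/M$. Then for all large $k$, no deterministic method finds an $\e$-solution of every consistent system (\ref{con}) on the $k$th power within $\lfloor m/2\rfloor T$ oracle calls. This remains true if the domain $\X^k$ is enlarged to
\begin{equation}\label{ball}
\Big\{x\in E^k:\frac1k\sum_i\|x_i\|^2\le R^2\Big\},\qquad R=\max_{\X}\|x\| .
\end{equation}
\end{theorem}
\begin{IEEEproof}
By scaling, let $M=1$. Apply Lemma \ref{ell1} with some $a>5\e$. Let $\Omega$ be the probability space, with no null points, and let $\mathcal G_1\subset\dots\subset\mathcal G_{T+1}$ be the filtration. We may assume that $\mathcal G_{T+1}$ separates points. Let $\mathcal G_0$ be trivial, write $\EE_t=\EE(\cdot\mid\mathcal G_t)$, and fix a small $\eta>0$.

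\emph{The functions.} Each block $i\in[k]$ will receive a label $\omega_i\in\Omega$. For $x\in E^k$, let $H_tx$ be the random vector equal to
$$\frac1{k\,\PP(A)}\sum_{i:\,\omega_i\in A}x_i$$
on each atom $A$ of $\mathcal G_t$. Then $H_t=\EE_tH_{T+1}$ and $|H_tx|\le\frac1k\sum_i\|x_i\|$. The map $H_t$ depends only on which atoms of $\mathcal G_t$ contain the labels.

Divide the calls into $T$ rounds of length $\lfloor m/2\rfloor$. Let $Q_j$ consist of $T+1$ and the numbers of the rounds in which $g_j$ is called. Put
\begin{gather}
C_{j,t}=\mathrm{conv}\{X_{t'}:t'\in Q_j,\ t'\le t\},\notag\\
g_j(x)=\max_{t\in Q_j}\big\{\mathrm{dist}(H_tx,C_{j,t})-2\eta t\big\},\label{hard}
\end{gather}
with the distance taken in $|\cdot|$. These functions are convex and 1-Lipschitz on $E^k$.

\emph{The labels.} Before round $t$ we decide which atom of $\mathcal G_t$ contains each label. For $t=T+1$ we do so after the output is announced. We require that
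\begin{equation}\label{hide}
|H_tx-H_{t-1}x|\le\eta/T
\end{equation}
for every point $x$ produced by the method so far. For the scalar vector $\mathbf 1\in\mathbb R^k$ we require the same with the bound $\eta/((T+1)R)$.

To see that this is possible, refine the labels independently according to the conditional probabilities. The left side of (\ref{hide}) is the sum, over the atoms $B$ of $\mathcal G_t$, of the norms of
$$\frac1k\sum_{i:\,\omega_i\in A}\big(\mathbb I[\omega_i\in B]-\PP(B\mid A)\big)x_i,$$
where $A\supset B$ is an atom of $\mathcal G_{t-1}$. The terms are independent and centered. Comparing $\|\cdot\|$ with a Euclidean norm, we get the expectation $O(k^{-1/2})$, uniformly over (\ref{ball}). The same holds for $\mathbf 1$. There are at most $mT+2$ requirements, so for large $k$ some refinement meets them all.

\emph{The answers.} A call of $g_j$ at $x$ in round $t$ is answered with the maximum in (\ref{hard}) restricted to the indices up to $t$. This function is already determined, and $t\in Q_j$. For $t'>t$ we have $C_{j,t'}\supset C_{j,t}$, and (\ref{hide}) gives $|H_{t'}x-H_tx|\le\eta$. So the term $t'$ of (\ref{hard}) at $x$ is smaller than the term $t$ by at least $\eta$. Thus the restricted maximum coincides with $g_j$ near $x$, and the answer is correct. A repeated call is given the same answer.

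\emph{Consistency.} Let $x^*_i=X_{T+1}(\omega_i)\in\X$. Then $H_{T+1}x^*=(H_{T+1}\mathbf 1)X_{T+1}$. Since $H_0\mathbf 1=1$, we get $|H_{T+1}x^*-X_{T+1}|\le\eta$. Applying $\EE_t$ gives $|H_tx^*-X_t|\le\eta$ for every $t$, and so $g_j(x^*)<0$ for every $j$.

\emph{The output.} Let $\bar x$ be the output, and put
$$z=H_{T+1}\bar x,\qquad\rho=\max_j\mathrm{dist}(z,C_{j,T+1}).$$
Choose $y_j=\sum_tc^j_tX_t$ with $|z-y_j|\le\rho$, where $c^j$ is a probability vector supported on $Q_j$. By (\ref{sep}), $\|c^1-c^j\|_1\le2\rho/a$. For each $t\le T$, at least half of the indices $j$ have $c_t^j=0$. Therefore
$$\frac12\big(1-c^1_{T+1}\big)\le\frac1m\sum_j\|c^1-c^j\|_1\le\frac{2\rho}a .$$
On the other hand, $y_1-\EE_Ty_1=c^1_{T+1}(X_{T+1}-X_T)$. By (\ref{sep}) and (\ref{hide}),
$$2a\,c^1_{T+1}\le|y_1-\EE_Ty_1|\le2\rho+|z-\EE_Tz|\le2\rho+\eta .$$
Together these give $10\rho\ge2a-\eta$. Hence, for small $\eta$,
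$$\max_jg_j(\bar x)\ge\rho-2\eta(T+1)>\e .$$
\end{IEEEproof}

We can now state the main characterization. Denote by $\mathcal C(m,\e)$ the least number of calls with which, on every power of the setup, some deterministic method finds an $\e$-solution of every consistent system.

\begin{theorem}\label{th5}
For every setup, every $\e\le M\Theta$ and every $m\ge e^N$,
$$\Big\lfloor\frac m2\Big\rfloor\Big(T_\alpha\Big(\frac{20\e}M\Big)-1\Big)\le\mathcal C(m,\e)\le30\,m\,T_\alpha(\delta),$$
where $\delta$ is given by (\ref{choice}). The left inequality and the upper bound (\ref{cyc}) hold for all $m\ge2$.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{basic}, Theorem \ref{th2} gives the same bounds on every power. For the left inequality, apply Theorem \ref{th4} with $T=T_\alpha(20\e/M)-1$ if this number is positive.
\end{IEEEproof}

\section{Particular Setups}

In the examples $M=1$. The simplex in $\mathbb R^n$, $n\ge3$, carries the $\ell_1$ norm. The spectrahedron of $n\times n$ positive semidefinite matrices with unit trace carries the nuclear norm. With the entropy prox-function, both have $\Theta^2=\ln n$.

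We use the following known inequality. Let $1<p\le2$, and let $Z$ be a martingale in $\ell_p$ \cite{Burk} or in the Schatten class $S_p$ \cite{Randri}. Then, with an absolute constant $C$,
\begin{equation}\label{umd}
\Big(\EE\Big\|\sum\nolimits_l\Delta_l\Big\|_p^p\Big)^{1/p}\le\frac C{p-1}\big(\EE\|Z_{2T}\|_p^p\big)^{1/p}.
\end{equation}
So $\beta_T\le C/(p-1)$ on the unit balls of these spaces, and for fixed $p$ the bound (\ref{cyc}) is $\widetilde O(m\e^{-1}+\e^{-2})$.

\begin{theorem}\label{th6}
On the simplex, the spectrahedron and all their powers,
$$\widetilde O\big((m\e^{-1}+\e^{-2})\ln n\big)$$
calls suffice. On their large powers $\Omega(m\e^{-1}\ln n)$ calls are necessary if $m\ge2$ and $\e\le1/41$.

Moreover, for $m\ge2$ and $M\Theta/\e\ge82$, the worst deterministic complexity over all setups with given $M$ and $\Theta$ is of the exact order $mM^2\Theta^2/\e^2$.
\end{theorem}
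\begin{IEEEproof}
For $p=1+1/\ln n$ we have $\|x\|_p\le\|x\|_1\le e\|x\|_p$, for vectors as well as matrices. By (\ref{umd}), $\beta_T=O(\ln n)$, and (\ref{cyc}) gives the upper bound.

Let $q=\lfloor\log_2n\rfloor$, and index $2^q$ coordinates, or diagonal entries, by $\{0,1\}^q$. Let $\omega$ be uniform on this set, and let $\pi_i$ be the conditional distribution of $\omega$ given its first $i$ bits. Let $A_i$ be the set of strings which first differ from $\omega$ in position $i$. These sets are disjoint, and
\begin{equation}\label{half}
\pi_{i-1}(A_i)=\tfrac12,\qquad\pi_i(A_i)=0 .
\end{equation}
Take $Z_{2i-1}=\pi_{i-1}$ and $Z_{2i}=\pi_i$. At a coordinate in $A_i$, the mean absolute value of $\sum_l\sigma_l\Delta_l$ over $\sigma$ is at least the absolute value of $\Delta_i$. So $\alpha_T\ge q/2$ for $T\ge q$, and Theorem \ref{th4} applies with $T=\lfloor q/(41\e)\rfloor$.

For the last claim, rescale the norm and the functions so that $M=1$ and $\e=1/41$. This preserves $M\Theta/\e$. Take $n=2^q$ with $q=\lfloor\Theta^2\rfloor$. Then $\ln n\le\Theta^2$, and more than $\lfloor m/2\rfloor q$ calls are necessary on a large power. The matching upper bound is Algorithm 1 of \cite{Bay} with $g=\max_jg_j$. It makes at most $\lceil2M^2\Theta^2/\e^2\rceil$ steps, with at most $m+1$ calls in each.
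\end{IEEEproof}

In the last example the geometry changes with $M\Theta/\e$. Finally, we fix a space and let $\e\to0$. Call a Banach space \emph{proximal} if its unit ball carries a bounded continuous 1-strongly convex function. We consider the unit balls of its finite-dimensional subspaces. On all of them MD takes $O(\e^{-2})$ steps.

\begin{theorem}\label{th7}
For every proximal space there is $a<2$ such that $\widetilde O(m\e^{-a}+\e^{-2})$ calls suffice on all these balls. For every $a<2$ there is a proximal space in which deterministic methods need $\Omega(m\e^{-a})$ calls, in the worst case over these balls, for all $m\ge2$ and $\e<1/20$.
\end{theorem}
\begin{IEEEproof}
By (\ref{cotype}), the unit ball of a proximal space contains no arbitrarily long dyadic martingales with steps bounded away from zero. So the space is superreflexive \cite{James}. By Pisier's theorem \cite{Pisier}, there are $p\in(1,2]$ and $C$ such that
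$$\EE\Big\|\sum\nolimits_l\Delta_l\Big\|^p\le C\sum\nolimits_l\EE\|\Delta_l\|^p$$
for all martingale differences. H\"older's inequality and (\ref{cotype}) give $\beta_T=O(T^{1/p-1/2})$. Then (\ref{cyc}) proves the first claim with $a=2p/(3p-2)<2$.

For the second claim, fix an integer $q\ge2$ and put $p=1+1/q$. Let $E_0=\mathbb R$. Let $E_r$ consist of the arrays $x_{w,i}\in E_{r-1}$, $w\in\{0,1\}^q$, $i\in[q]$, with
$$\|x\|=\bigg(\sum_w\Big(\sum_i\|x_{w,i}\|^2\Big)^{p/2}\bigg)^{1/p}.$$
Let $\mathcal Y$ be the $\ell_2$-sum of countably many copies of every $E_r$.

The two-point inequality
$$\Big(\frac{\|x+y\|^p+\|x-y\|^p}2\Big)^{2/p}\ge\|x\|^2+(p-1)\|y\|^2$$
holds in $\mathbb R$, see \cite{BCL}. It passes to $\ell_b$-sums with $p\le b\le2$, by Minkowski's inequality applied on each side. So it holds in $\mathcal Y$. Hence $\frac q2\|x\|^2$ is 1-strongly convex, and $\mathcal Y$ is proximal.

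We show by induction that the unit ball of $E_r$ contains a martingale of length $2q^r$ with $Z_1=0$ and
\begin{equation}\label{grow}
\EE\Big\|\sum\nolimits_l\sigma_l\Delta_l\Big\|\ge(\sqrt q/4)^r .
\end{equation}
For $r=0$ let $Z_2$ be a uniform sign. For $r\ge1$ take independent copies $Z^{(1)},\dots,Z^{(q)}$ of the martingale in $E_{r-1}$. Take also an independent $\omega$, with $\pi_i$ and $A_i$ as in (\ref{half}). The array
$$x_{w,i}=q^{-1/2}\,\mathbb I[w=\omega]\,Z^{(i)}_{2q^{r-1}}$$
has norm at most $1$. The new martingale consists of its conditional expectations along $q$ stages. In stage $i$, the first $i-1$ bits of $\omega$ and the first $i-1$ copies are known, and $Z^{(i)}$ is revealed term by term.

Each stage has even length, so every $\Delta_l$ lies inside one stage. Therefore $\sum_l\sigma_l\Delta_l$ has entries $q^{-1/2}\pi_{i-1}(w)S_i$, where $S_i$ is the signed sum for $Z^{(i)}$. On $2^q$ coordinates the $\ell_p$ norm is at least half of the $\ell_1$ norm. Keeping only the entries with $w\in A_i$ and using (\ref{half}), we get
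$$\Big\|\sum\nolimits_l\sigma_l\Delta_l\Big\|\ge\frac1{4\sqrt q}\sum_{i=1}^q\|S_i\| .$$
This proves (\ref{grow}).

Take the largest $r\ge0$ with $(4\sqrt q)^{-r}>20\e$, and put $T=q^r$. By (\ref{grow}), Theorem \ref{th4} applies to the unit ball of $E_r$. With the norm $(\frac1k\sum_i\|x_i\|^2)^{1/2}$, the set (\ref{ball}) is isometric to the unit ball of a subspace of $\mathcal Y$. The functions (\ref{hard}) remain 1-Lipschitz in this larger norm. Finally,
$$T\ge q^{-1}(20\e)^{-a_q},\qquad a_q=\frac{\ln q}{\ln(4\sqrt q)},$$
and $a_q\to2$ as $q\to\infty$.
\end{IEEEproof}

\section{Conclusion}

For problems with many constraints, the dimension-free number of passes of a deterministic method is $T_\alpha$ in every proximal setup, up to a logarithmic factor in the accuracy. It is of order $\e^{-1}$ in the classical setups and can be as large as the number of MD steps in general. For a moderate number of constraints our upper bound involves $T_\beta$, so a gap remains in setups where $\beta_T$ is much larger than $\alpha_T$. We also leave open whether the logarithm can be removed, and whether the correction $U_t$ has an efficiently computable substitute on the simplex.

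\end{document}
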